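# Increasing the Capacity of k Disjoint Broadcast Trees Under a Budget: An Almost-Linear Randomized Algorithm for Fixed k and Piecewise-Linear Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A source has to reach every node of a directed network along $k$ arc-disjoint paths. Arcs may be upgraded or added within a budget, and the smallest capacity on these paths is to be maximized. The total cost is a sum of non-decreasing, left-continuous, piecewise-linear arc costs with $M$ pieces altogether. This paper solves the problem exactly by a strongly polynomial Las Vegas algorithm with expected running time $k^{O(1)}M(\log M)^{O(\log\log M)}$, which is almost linear for fixed $k$. The algorithm rests on a general result. When $m$ arc costs are affine functions of a parameter hidden in a known interval, a cheapest packing of $k$ spanning arborescences can be found in $k^{O(1)}m\log^{O(1)}m$ expected time, plus an expected $k^{O(1)}(\log m)^{O(\log\log m)}$ comparisons with the parameter. This also gives an almost-linear algorithm for the minimum ratio arborescence problem with positive denominators.

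**Key words:** Maximum Capacity Path (MCP); network expansion; broadcast; arborescence packing; parametric search; strongly polynomial algorithms

## 1 Introduction

The capacity of a path is the least capacity of its arcs, so a Maximum Capacity Path (MCP) gives the best single-path bandwidth between two routers. When one router feeds the whole network, the relevant quantity is the least MCP capacity over all destinations. If the transmission must also survive $k-1$ link failures, each destination needs $k$ arc-disjoint paths. The largest $z$ for which all these paths can have capacity at least $z$ is called here the *$k$-broadcast capacity*.

Deaconu and Tayyebi [1] studied how to raise the MCP capacity between two nodes under a budget. For linear costs they obtained the strongly polynomial bound $O(n^4)$, where $n$ is the number of nodes, and they proposed several sources and sinks as future work. An arbitrary set of sinks makes the problem NP-hard, since it contains the Steiner tree problem. We treat the case in which all nodes are sinks. It contains the linear two-node problem.

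Let us review the related work. General frameworks for bottleneck expansion are given in Refs. [2, 3]. For a prescribed capacity, our problem asks for a cheapest packing of $k$ arborescences, which Zhou [4] finds in $\tilde O(km+k^4n)$ time, where $m$ is the number of arcs. The difficulty is to find the exact capacity at which the budget runs out. Bisection depends on the size of the numbers, and Megiddo's parametric search [5] squares the running time.

The parallel form of parametric search [6] does better when an algorithm of small depth is available. For $k=1$, arborescences reduce to few rounds of shortest path computations [7, 8]. However, the known strongly polynomial shortest path algorithms of almost-linear work have polynomial depth [9, 10]. The best bound that we can assemble from these works is $n^{1+o(1)}m^{2/3}$ for $k=1$, using the tradeoff of Ref. [10]. For $k\ge2$ we know of no earlier strongly polynomial bound that is subquadratic on sparse networks.

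In this paper, the budget problem is solved in $k^{O(1)}M(\log M)^{O(\log\log M)}$ expected time for piecewise-linear costs with $M$ pieces (Theorem 5). Fixed charges are allowed. As in the linear case of Ref. [1], there is no max-type cost. Time counts arithmetic operations and comparisons, and on rational input all numbers have polynomial length.

The proof has two parts. Section 2 reduces the packing problem to $O(k^2\log m)$ shortest path computations and sorts. It uses Frank's weight splitting [11], with simultaneous augmentations in the spirit of Gabow [12]. Zhou [4] also uses augmentation and node prices. What matters here is the small number of rounds in which costs are compared.

Section 3 computes shortest paths at a hidden parameter without a parallel shortest path algorithm. It combines ball growing [13, 14] with sampled intermediate nodes, as in Fineman's betweenness reduction [15], and with the sampling arguments of Clarkson and Shor [16] and Chan [17].

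## 2 Minimum Cost Broadcast Expansion

Let $G=(V,A)$ be a directed network with $n\ge2$ nodes, $m$ arcs, and source $s$. Parallel arcs are allowed. Loops and arcs entering $s$ are deleted. An arc $e$ has capacity $c(e)\ge0$, which may be raised up to a finite bound $\hat c(e)$. Potential new arcs belong to $A$ and have $c(e)=0$.

The cost $b(e,z)$ of giving $e$ capacity at least $z$ is zero on $[0,c(e)]$. On $[0,\hat c(e)]$ it is non-decreasing, left-continuous, and piecewise linear. The total number of pieces is $M\ge m$.

A *$k$-arborescence* is a union of $k$ arc-disjoint spanning arborescences rooted at $s$. We assume that $A$ contains one. An arc set $F$ is *sparse* if at most $k(|X|-1)$ of its arcs lie inside each nonempty $X\subseteq V$. We use three known facts; see Ref. [18].

- **(F1)** A digraph has $k$ arc-disjoint spanning arborescences from a given root if and only if at least $k$ arcs enter every nonempty node set avoiding the root (Edmonds). They can be found in $k^{O(1)}m\log^{O(1)}m$ time [19].
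- **(F2)** The sparse sets are the independent sets of a matroid. An independent set has minimum weight if and only if no single insertion, deletion, or swap gives a lighter independent set.
- **(F3)** Let $F$ be independent, $E^-\subseteq F$, and $E^+\cap F=\emptyset$. Join $e\in E^+$ to $f\in E^-$ when $F+e-f$ is independent. If this bipartite graph has exactly one perfect matching, then $(F\setminus E^-)\cup E^+$ is independent.

By (F1) and Menger's theorem, the least cost of reaching $k$-broadcast capacity $z$ is
$$\mathrm{tc}(z)=\min\Big\{\sum_{e\in F}b(e,z): F\subseteq A_z\text{ is a }k\text{-arborescence}\Big\},\tag{1}$$
where $A_z=\{e:\hat c(e)\ge z\}$ and $\min\emptyset=\infty$. So in this section we fix costs $\gamma\ge0$ on a digraph that has a $k$-arborescence, and we look for a cheapest one.

Let $F$ be sparse, with all in-degrees at most $k$. The *deficiency* of $v\ne s$ is $k-\deg_F^-(v)$, and $v$ is *deficient* if this is positive. If no node is deficient, then (F1) shows that $F$ is a $k$-arborescence.

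In general, add a new root with $k-\deg^-_F(v)$ arcs to each $v\in V$. Every nonempty subset of $V$ is then entered by at least $k$ arcs. Hence (F1) partitions $F$ into branchings $F_1,\dots,F_k$, that is, forests with in-degrees at most one. Paths in these forests are taken without regard to direction.

A nonempty set $X$ is *tight* if it contains exactly $k(|X|-1)$ arcs of $F$. Equivalently, each $F_j$ induces a spanning tree of $X$. The union and intersection of two intersecting tight sets are tight. Therefore the maximal tight sets, called *clumps*, partition $V$. Counting in-degrees shows that each clump has total deficiency at most $k$.

An arc is *internal* if its ends lie in one clump. For such an arc $e$, let $\Gamma(e)$ be the set of arcs of $F$ inside the smallest tight set containing its ends. An arc outside $F$ that is not internal is an *entry* of the clump containing its head.

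For $e\notin F$, the set $F+e$ is sparse exactly when $e$ is an entry. If $e\notin F$ is internal, then $F+e-f$ is sparse exactly when $f\in\Gamma(e)$.

The algorithm maintains weights $\omega$ under which $F$ is a lightest sparse set. By (F2), this means
$$\begin{aligned}&\omega(f)\le0 &&\text{for } f\in F,\\ &\omega(e)\ge0 &&\text{for entries } e,\\ &\omega(e)\ge\omega(f)&&\text{for internal } e\notin F \text{ and } f\in\Gamma(e).\end{aligned}\tag{2}$$
A pair $(e,f)$ from the last line is a *step* from the head of $e$ to the head of $f$. Its length is $\omega(e)-\omega(f)\ge0$. Steps never leave a clump.

**Algorithm 1: Cheapest $k$-arborescence**

Start with $F=\emptyset$ and $\omega=\gamma$. While some node is deficient, perform the following phase.

1. Call a clump $X$ *active* if it has a deficient node, and choose one such node $r_X$. Compute the distances $d(v)$ from $r_X$ along steps.
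2. For each active $X$, choose an entry $e_X$ minimizing $d(\mathrm{head}(e))+\omega(e)$, and let $\delta_X$ be this minimum. Among the shortest walks from $r_X$ to the head of $e_X$, choose one with the fewest steps.
3. Put $\pi(v)=\max\{0,\delta_X-d(v)\}$ in active clumps and $\pi(v)=0$ elsewhere. Subtract $\pi(\mathrm{head}(e))$ from every $\omega(e)$.
4. For every step $(e,f)$ of the chosen walks, insert $e$ and delete $f$. Call the result $F^\circ$.
5. Obtain the new $F$ by adding to $F^\circ$ the entries $e_X$ selected by Lemma 3.

Three lemmas prepare the proof of correctness.

**Lemma 1** Form a digraph on $A$ in which $e$ points to every arc on the $F_j$-path between its ends, for each $j$. Call $e$ *bad* if one of these paths does not exist. Then $e$ is internal if and only if it reaches no bad arc, itself included. In that case, the arcs of $F$ that it reaches form $\Gamma(e)$.

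**Proof** If $e$ lies inside a tight set, then everything it reaches lies inside that set and is not bad.

Conversely, suppose that $e$ reaches no bad arc. The reached arcs form a connected graph on some node set $X$. For each $j$, the ends of every reached arc are joined by reached arcs of $F_j$. So these arcs of $F_j$ form a spanning tree of $X$. Thus $X$ is tight and all its arcs of $F$ are reached. By the first paragraph, $X$ is the smallest tight set containing the ends of $e$. ■

**Lemma 2** Suppose that (2) holds at the start of a phase. Then every $\delta_X$ is finite. The set $F^\circ$ has in-degrees at most $k$ and is a lightest sparse set under the new weights $\omega'$. Each $e_X$ has $\omega'(e_X)=0$, its head is deficient in $F^\circ$, and $F^\circ+e_X$ is sparse.

**Proof** Let $Z$ be the set of nodes reachable from $r_X$ by steps. Then $s\notin Z$. If no entry has its head in $Z$, then the arcs of $F$ with heads in $Z$ span, in the matroid, all arcs with heads in $Z$. There are fewer than $k|Z|$ such arcs of $F$. But a $k$-arborescence has $k|Z|$ independent arcs with heads in $Z$, a contradiction. So $\delta_X$ is finite.

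Conditions (2) hold for $F$ and $\omega'$. The first holds because $\pi\ge0$, and the second by the choice of $\delta_X$. For a step $(e,f)$ from $v$ to $v'$, the inequality $d(v')\le d(v)+\omega(e)-\omega(f)$ gives $\pi(v)-\pi(v')\le\omega(e)-\omega(f)$, which is the third.

Let a chosen walk visit the distinct nodes $v_0,\dots,v_l$ by steps $(e_i,f_i)$. All these nodes have $d\le\delta_X$. Hence $\omega'(e_i)=\omega'(f_i)$ and $\omega'(e_X)=0$.

Consider a perfect matching of the $e_i$ to the $f_j$ in the graph of (F3). Each pair has $\omega'(e_i)-\omega'(f_j)\ge0$, and these differences sum to zero, so all of them vanish. A pair with $j>i$ would then give a shortest walk with fewer steps. Hence the matching is the identity.

No pairs join different clumps, so (F3) shows that $F^\circ$ is sparse. It has the same $\omega'$-weight as $F$. It also has the same span, so $F^\circ+e_X$ is sparse. Finally, each walk only moves one unit of deficiency from $v_0$ to $v_l$. ■

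**Lemma 3** Let $E$ be the set of chosen entries. In $k^{O(1)}m\log^{O(1)}m$ time, without examining weights, one can select at least $|E|/(2k)$ of them whose addition to $F^\circ$ gives a sparse set.

**Proof** Partition $F^\circ$ into branchings $F_1,\dots,F_k$. The heads of the entries are distinct, and each has in-degree zero in some branching. After renumbering, there is $E'\subseteq E$ with $|E'|\ge|E|/k$ such that $P=F_k\cup E'$ has in-degrees at most one.

Call a nonempty set $X$ *overfull* if it contains more than $k(|X|-1)$ arcs of $F^\circ\cup E'$. This happens exactly when each $F_j$ with $j<k$ induces a spanning tree of $X$, and every node of $X$ is entered by an arc of $P$ from $X$. The excess is then exactly one.

By this description, a nonempty intersection of overfull sets is overfull. So the minimal overfull sets are disjoint. Each contains at least two arcs of $E'$, by Lemma 2. Discard one arc of $E'$ from each. At least half of $E'$ remains, and no set stays overfull.

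To find these sets, let each arc of $F^\circ\cup E'$ point to the arcs on its $F_j$-paths for $j<k$, and to the arcs of $P$ entering its two ends. Call it bad if one of these paths or arcs is missing. As in Lemma 1, an arc lies in an overfull set exactly when it reaches no bad arc, and it then reaches precisely the arcs of the smallest such set. So the minimal overfull sets are given by the sink strong components without bad arcs.

This digraph has a small representation. Root each forest, and create a helper node for every upward path of $2^i$ arcs. It points to the helpers of its two halves, or to its single arc when $i=0$. Every forest path is a union of $O(\log n)$ such paths. The representation has size $O(km\log n)$ and preserves reachability. ■

**Theorem 1** Algorithm 1 returns a cheapest $k$-arborescence after $O(k^2\log m)$ phases.

**Proof** Conditions (2) hold initially. By Lemmas 2 and 3, $F$ remains a lightest sparse set with in-degrees at most $k$.

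If the total deficiency is $\Delta$, then at least $\Delta/k$ clumps are active, and the phase lowers $\Delta$ by at least $\Delta/(2k^2)$. Initially $\Delta\le m$, which gives the number of phases.

The difference $\gamma(e)-\omega(e)$ depends only on the head of $e$, so it has the same sum on all $k$-arborescences. Hence the final $F$ is optimal for $\gamma$. ■

**Theorem 2** A phase can be implemented with one shortest path computation on a digraph of size $O(km\log n)$ with nonnegative lengths, $O(1)$ sorts of $O(m)$ values, and $k^{O(1)}m\log^{O(1)}m$ further time. The further work only adds weights, subtracts them, and tests them for equality.

**Proof** Represent the digraph of Lemma 1 with helper nodes, and use it to find the internal arcs and the clumps. Keep the part reachable from internal arcs. For each of its nodes $x$, let $t(x)$ be the largest weight of an arc of $F$ reachable from $x$. After one sort, backward searches in order of decreasing weight give all $t(x)$ in linear time.

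Give each pointer $x\to x'$ length $t(x)-t(x')$. Add the nodes of $V$ and the following pointers:

- $\mathrm{head}(e)\to e$ of length $\omega(e)-t(e)$, for internal $e\notin F$;
- $f\to\mathrm{head}(f)$ of length $t(f)-\omega(f)$, for internal $f\in F$.

All lengths are nonnegative by (2), and they telescope to the lengths of the steps. One computation from all the $r_X$ therefore gives $d$.

The values $\delta_X$ and $\pi$ need two more sorts. Walks with the fewest steps are found by a search with lengths 0 and 1 among the pointers whose distance inequality holds with equality. ■

In particular, with Dijkstra's algorithm, $\mathrm{tc}(z)$ can be evaluated in $k^{O(1)}M\log^{O(1)}M$ time.

## 3 Broadcast Expansion Under Budget Constraint

For a budget $W\ge0$, the problem is to find
$$z^*=\max\{z:\mathrm{tc}(z)\le W\}.\tag{3}$$
The maximum exists because $\mathrm{tc}$ is non-decreasing and left-continuous, is zero at 0, and is eventually infinite.

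For now, let $z^*$ be any hidden number, with an *oracle* that tells whether a given $z$ satisfies $z\le z^*$. We maintain an interval $J=[\alpha,\beta]$ with $\alpha\le z^*<\beta$. It only shrinks. For affine functions, write $f\prec g$ if $f(z)<g(z)$ for all $z$ slightly larger than $z^*$. This is a total order compatible with addition.

A list of $q$ affine functions can be *sorted* in this order in $q\log^{O(1)}q$ time with $\log^{O(1)}q$ oracle calls [6]. Run a sorting network of polylogarithmic depth. At each layer, locate $z^*$ among the crossing points by binary search, and shrink $J$ accordingly. Afterwards the order is constant in the interior of $J$, and it holds weakly on all of $J$.

An *instance* is a digraph $H$ with affine lengths $\ell_e$ that are nonnegative on $J$, and with labels $a(v)$ that are affine or $\infty$. Let $d_z$ denote distance at parameter $z$, and put
$$D_z(v)=\min_u\{a_z(u)+d_z(u,v)\}.$$
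Finite $d_z(u,v)$ and $D_z(v)$ are concave and piecewise affine in $z$. To *solve* the instance is to shrink $J$ until every finite $D(v)$ is affine on $J$, and to return these functions.

We may assume that all in-degrees and out-degrees are at most two. To achieve this, replace each node by a path of zero length on which the entering arcs arrive before the leaving arcs depart. Let $N$ be the number of nodes of the initial instance, padded with isolated nodes so that it exceeds a suitable constant. The value $L=\lceil\log_2N\rceil$ stays fixed in all recursive calls.

### 3.1 Decomposition of the network

A path in an induced subgraph $H[Y]$ is *preferred* if it has $\prec$-least length among the paths of $H[Y]$ with the same ends, and the fewest arcs subject to this. Subpaths of preferred paths are preferred.

**Lemma 4** With one sort, one can compute numbers $\lambda_e\in[1,2^{O(|V(H)|L)}]$ with the following property. If $P$ is preferred in $H[Y]$ and $Q$ is a path of $H[Y]$ with the same ends, then $\lambda(P)\le10\lambda(Q)$.

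**Proof** Let $\mu$ be the least power of two with $\mu\ge2|V(H)|$. Sort all functions $2^j\ell_e$ with $1\le2^j\le\mu$. List the arcs by increasing length, and give the first one $\lambda=1$. Obtain each later value by multiplying the previous one by the ratio of the two lengths at the midpoint of $J$, capped at $\mu$. Here $0/0=1$, and a positive number divided by zero is $\infty$.

We may assume that $Q$ is simple. Let $f$ be the last listed arc of $P\cup Q$. If $\ell_f\equiv0$, then all arcs of both paths have $\lambda=1$, and $P$ has no more arcs than $Q$.

Otherwise take $z$ slightly larger than $z^*$. For $e\in P\cup Q$, put $x_e=\ell_e(z)/\ell_f(z)$ and $y_e=\lambda_e/\lambda_f$. The sorted order is the same at $z$ and at the midpoint. So $x_e$ and $y_e$ are either both at most $1/\mu$, or within a factor two of each other. Hence
$$y(P)\le2x(P)+\tfrac12,\qquad x(Q)\le2y(Q)+\tfrac12.$$
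Also $x(Q)\ge\max\{1,x(P)\}$. Thus $y(P)\le\frac52x(Q)\le10y(Q)$. ■

**Lemma 5** Let $Y$ have $\nu\ge2$ nodes. In $\nu L^{O(1)}$ time and without oracle calls, one can find at most three subsets of $Y$, its *children*, such that:

(a) each child has at most $19\nu/20$ nodes, and their sizes sum to at most $(1+2/L)\nu$;

(b) the node sequence of every preferred path of $H[Y]$ splits into $O(L^2)$ consecutive segments, each inside one child.

**Proof** In this proof, lengths are the numbers $\lambda_e$, and $d$ is their distance in $H[Y]$.

*A test for a radius $R$.* Start with $U=C=Y$. While $|C|>4\nu/5$, choose $y\in C$. Let $O_j$ be the set of nodes within distance $jR$ from $y$ in $H[U]$. The outward search stops at the first $j$ with
$$|O_{j+1}|\le2|O_j|,\qquad |O_{j+1}\cap C|\le(1+1/L)|O_j\cap C|.$$
At most $L+L^2$ indices fail, so $j+1\le3L^2$. The inward search is defined symmetrically. Run the two Dijkstra searches in lockstep, and abandon a search once its ball has more than $3\nu/5$ nodes.

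If both are abandoned, return $y$ as a *center*. More than $\nu/5$ nodes $v$ then satisfy $d(y,v)+d(v,y)\le6L^2R$.

Otherwise use the search that finishes first. If it is the outward one, paint $O_j\cap C$ red, remove $O_j$ from $U$, and remove $O_{j+1}$ from $C$. If it is the inward one, do the same with its balls, but paint blue. The work is charged to the nodes removed from $U$, so the test takes $O(\nu L)$ time.

Suppose that the loop ends without a center. Then $|C|>\nu/5$, at most $\nu/L$ nodes left $C$ unpainted, and one color has at least $\nu/20$ nodes. If red does, return the pair $(S,T)=(\text{red},\,C\cup\text{blue})$. Otherwise return $(\text{red}\cup C,\,\text{blue})$. Both sets have at least $\nu/20$ nodes.

We claim that $d(S,T)>R$. Suppose that a path from $S$ to $T$ has length at most $R$. One of its ends is painted, so there is a first iteration that removes a node of the path from $U$. At its start, the path lies in $U$ and both ends lie in $C$. If the iteration is outward, the last node of the path leaves $C$ without becoming blue. If it is inward, the first node leaves $C$ without becoming red. Both cases contradict the definition of $(S,T)$.

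*Choice of the children.* The test returns a pair for $R=1/2$. Try a power of two exceeding the sum of all lengths. If it also returns a pair, then $T$ is unreachable from $S$, and the children $Y\setminus S$ and $Y\setminus T$ suffice.

Otherwise, bisection on the exponent uses $O(L)$ tests to find an $R$ that gives a pair $(S,T)$ while $2R$ gives a center $y$. Put $\varphi(v)=d(y,v)+d(v,y)$ and $K(r)=\{v:\varphi(v)\le r\}$. Among the values $r=(12L^2+i)R$ with $0\le i<L$, choose one with $|K(r+R)\setminus K(r)|\le\nu/L$. The children are
$$Y\setminus K(r),\qquad K(r+R)\setminus S,\qquad K(r+R)\setminus T.$$
They satisfy (a).

*Splitting a preferred path.* Before its first visit to $K(r)$ and after its last, the path lies in the first child. By Lemma 4, the middle part has length $\Lambda\le20r$.

Along the middle part, $d(y,\cdot)$ starts at most at $r$ and rises by at most $\Lambda$ in total. Its total variation is therefore at most $2\Lambda+r$. Reading the path backwards gives the same bound for $d(\cdot,y)$.

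Charge each arc its length plus the absolute change of $\varphi$ across it. The total charge is $O(L^2R)$, so the middle part splits greedily into $O(L^2)$ segments of charge at most $R$. A segment that avoids $K(r)$ lies in the first child. Any other segment lies in $K(r+R)$, and on it no node of $S$ precedes a node of $T$. Cutting it after its last node of $T$ proves (b). ■

Apply Lemma 5 repeatedly, from $V(H)$ down to single nodes, and discard empty sets. The sets in the resulting tree are called *windows*. The tree has depth $O(L)$. The windows at any one depth have total size at most $(1+2/L)^{O(L)}|V(H)|=O(|V(H)|)$.

### 3.2 Shortest paths at the hidden parameter

Each window receives a random set of *hubs*. A window $Y$ is *prepared* if all finite distances in $H[Y]$ from and to its hubs are affine on $J$ and known. Single nodes are prepared.

A *query* is an instance on $H[Y]$, or on its reversal, for a prepared window $Y$. Algorithm 2 prepares the windows from the bottom up by asking queries. Algorithm 3 answers a whole batch of queries with only $O(L)$ recursive calls.

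Define
$$S_0=1,\qquad B_i=\lceil L^{10}S_i^{1/4}\rceil,\qquad S_{i+1}=S_iB_i.\tag{4}$$
A call at recursion depth $i$ uses $B=B_i$. An *abort* restarts the entire computation.

**Algorithm 2: Solve an instance**

1. Build the tree of windows. In each window, draw $10BL$ hubs independently and uniformly, and discard repetitions.
2. Give a window $Y$ two *jobs* per hub: the instances on $H[Y]$ and on its reversal with label 0 at the hub and $\infty$ elsewhere. Give the root the input instance as an extra job.
3. Process the depths of the tree from the bottom up. For all jobs at the current depth whose windows have at least two nodes, repeat (a) and (b) as many times as the bound in Lemma 5(b).
   - (a) Restrict the current labels to each child. Answer all these queries together by Algorithm 3. Replace each label by the $\prec$-minimum of itself and its answers.
   - (b) Simultaneously replace each $a(v)$ by the $\prec$-minimum of itself and the values $a(u)+\ell_{uv}$ over the job's arcs entering $v$.

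   Before moving up, sort the initial labels, the final labels, and the final values $a(u)+\ell_{uv}$ of these jobs.
4. Return the final labels of the extra job.

In Algorithm 3, $d$ and $D$ refer to the query under consideration.

**Algorithm 3: Answer a batch of queries**

1. For every query and hub $y$, find $D(y)=\min_u\{a(u)+d(u,y)\}$. Then, for every node $v$, find $\eta(v)=\min_y\{D(y)+d(y,v)\}$, where $y$ ranges over the hubs. Two sorts make all the finite minima affine on $J$.
2. Call a pair (query, $v$) *unsettled* if $D(v)$ is finite and not affine on $J$. Find these pairs by running Dijkstra's algorithm at the ends and the midpoint of $J$. If there are none, return the functions $D(v)$.
3. Abort if $60L$ pairs have already been drawn. Otherwise draw an unsettled pair uniformly, and let $Y$ be its window. Put $g_x(z)=D_z(x)+d_z(x,v)$, and compute
$$X=\{x\in Y: g_x(\alpha)<\eta_\alpha(v)\ \text{ or }\ g_x(\beta)<\eta_\beta(v)\}.$$
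4. Abort if $|X|>|Y|/B$. Otherwise solve the query restricted to $X$ by a recursive call of Algorithm 2. Sort its answer at $v$ together with $\eta(v)$, and go to Step 2.

**Lemma 6** If no abort occurs, Algorithm 2 solves its instance. Each execution of Step 4 of Algorithm 3 settles the drawn pair.

**Proof** We use induction on the instance size and, within one call, on the order in which the windows are processed.

The test in Step 2 of Algorithm 3 is exact, because a concave function is affine on an interval exactly when it meets its chord at the midpoint. Concavity also gives
$$X=\{x\in Y:g_x(z)<\eta_z(v)\text{ for some }z\in J\}.\tag{5}$$

Let $z\in J$. If $D_z(v)<\eta_z(v)$, then each node $x$ of a path attaining $D_z(v)$ has $g_x(z)=D_z(v)$, so the path lies in $X$. Thus, throughout $J$, $D(v)$ is the minimum of $\eta(v)$ and the answer restricted to $X$. Step 4 makes this minimum affine.

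Now consider a job. Each finite label is always an initial label plus the length of a walk, so it is at least the true value $D$ on all of $J$. Each repetition of (a) and (b) carries the optimal label across one more segment of a preferred path, and across the following arc. By Lemma 5(b), the final labels are therefore optimal in the order $\prec$.

After the last sort, the final labels satisfy all arc inequalities on $J$ and do not exceed the initial labels there. So they are also at most $D$ on $J$. The jobs are solved, and their window is prepared. ■

**Lemma 7** Conditional on everything that precedes it, a call of Algorithm 2 aborts in one of its own batches with probability $O(N^{-4})$.

**Proof** A window $Y$ has at most $2|Y|+1$ jobs. So the call involves at most $N^2L^{O(1)}$ pairs (query, $v$). Fix the tree of windows, and regard all functions as defined on the interval in force when the hubs are drawn.

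*Too many draws.* Each finite $D(v)$ has a maximal interval $[l,r]$ with $l\le z^*<r$ on which it is affine. Its pair is unsettled exactly when $l>\alpha$ or $r<\beta$.

Suppose that $u$ pairs are unsettled. By symmetry, assume that $u'\ge u/2$ of them have $l>\alpha$. Settling the one with the $i$-th smallest $l$ removes this left violation from at least $i$ pairs.

Let $\Phi\le2u$ count the left and right violations together. One draw lowers $\Phi$ in expectation by at least $u'^2/(2u)\ge u/8\ge\Phi/16$. We improve this estimate by counting both sides. If there are $u_1$ left and $u_2$ right violations, then $u\le\Phi=u_1+u_2$, and the expected decrease is at least
$$\frac{u_1^2+u_2^2}{2u}\ge\frac{\Phi}{4}.$$
Set $\Phi=0$ after any other abort. The probability that some batch needs more than $60L$ draws is then at most $N^2L^{O(1)}(3/4)^{60L}=O(N^{-4})$.

*A large set $X$.* By Lemma 6, every answer is the unique affine function that agrees with the true answer just to the right of $z^*$. Hence the list of queries to a window $Y$, in a run without aborts, is determined by the input, the tree, $z^*$, and the hubs of the parent of $Y$. It is independent of the hubs of $Y$.

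Fix one of these queries and a node $v$. The function $\eta(v)$ is either $\infty$ or the affine piece of some $g_x$ just to the right of $z^*$. This gives at most $N+1$ candidates.

For a fixed candidate, split (5) into the contributions of $[\alpha,z^*]$ and $[z^*,\beta]$. As $\alpha$ and $\beta$ vary, each contribution runs through a chain of at most $N+1$ sets. So $X$ belongs to a family of at most $(N+1)^3$ sets, and this family does not depend on the hubs of $Y$.

The set $X$ contains no hub, since $g_y\ge\eta(v)$ on $J$ for every hub $y$. A fixed set of more than $|Y|/B$ nodes avoids the hubs with probability at most $e^{-10L}\le N^{-10}$. A union bound completes the proof. ■

**Theorem 3** An instance of size $N$ can be solved by a Las Vegas algorithm in $N\log^{O(1)}N$ expected time, plus an expected $(\log N)^{O(\log\log N)}$ oracle calls.

**Proof** One call has $O(L)$ tree depths, $O(L^2)$ batches per depth, and $O(L)$ recursive calls per batch. So it makes at most $L^5$ recursive calls. Apart from these, it makes $L^{O(1)}$ oracle calls.

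For a call on $\nu$ nodes, the queries of one batch have total size $O(\nu BL)$, and Step 1 of Algorithm 3 handles $O(\nu B^2L^2)$ functions. The call's own time is thus $\nu B^2L^{O(1)}$.

At recursion depth $i$ there are at most $L^{5i}$ calls, each on at most $N/S_i$ nodes. By (4), $S_i\ge L^{10i}$. The total time at this depth is at most
$$L^{5i}\cdot\frac N{S_i}\cdot B_i^2L^{O(1)}=NL^{O(1)}\frac{L^{5i}}{\sqrt{S_i}}\le NL^{O(1)}.$$

Since $S_1\ge2$ and $S_{i+1}\ge S_i^{5/4}$, the recursion depth is $O(\log L)$. One attempt therefore has $L^{O(\log L)}\le N$ calls and obeys the stated bounds. By Lemma 7 it succeeds with probability at least $1/2$, and by Lemma 6 its output is correct. ■

### 3.3 Solution of the budget problem

**Theorem 4** Let a digraph with $m$ arcs have a $k$-arborescence and affine arc costs. Suppose that an interval $[\alpha,\beta]$ with $\alpha\le z^*<\beta$ and an oracle for $z^*$ are given. Then a Las Vegas algorithm finds a $k$-arborescence that is cheapest at $z^*$ and at all slightly larger values. It uses $k^{O(1)}m\log^{O(1)}m$ expected time, plus an expected $k^2(\log m)^{O(\log\log m)}$ oracle calls.

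**Proof** All $k$-arborescences have the same size, so we may add a constant that makes the costs nonnegative on $J$. Run Algorithm 1 with affine weights ordered by $\prec$. This run agrees with a numerical run at every $z$ slightly larger than $z^*$. By Theorem 1 its output is optimal there, and by continuity it is optimal at $z^*$.

Implement each phase by Theorem 2. Addition, subtraction, and equality of affine functions need no oracle. Before computing distances, sort the lengths together with zero, which makes them nonnegative on $J$. Then apply Theorem 3 with $N=O(km\log n)$. There are $O(k^2\log m)$ phases and $k\le m$, so the bounds follow. ■

**Theorem 5** For the piecewise-linear costs of Section 2, the value (3) and an optimal expansion can be computed by a strongly polynomial Las Vegas algorithm in expected time
$$k^{O(1)}M(\log M)^{O(\log\log M)}.$$

**Proof** As in Ref. [1], the first phase isolates one interval on which the costs are affine.

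*Phase I.* Let $0=z_1<\dots<z_l$ be the breakpoints of all costs, together with the bounds $\hat c(e)$. By binary search, find the last $i$ with $\mathrm{tc}(z_i)\le W$. If $i=l$, or if $A_{z_{i+1}}$ contains no $k$-arborescence, then $z^*=z_i$. Otherwise $z_i\le z^*<z_{i+1}$. On $(z_i,z_{i+1}]$ the arc set is fixed and all costs are affine.

*Phase II.* Apply Theorem 4 to these affine costs. The oracle tests whether $\mathrm{tc}(z)\le W$. Let $f$ be the affine cost of the returned $k$-arborescence. It is non-decreasing and exceeds $W$ just to the right of $z^*$.

If $z^*=z_i$, then $f(z_i)\ge W$. If $z^*>z_i$, then $f(z^*)=\mathrm{tc}(z^*)\le W$. In that case $f(z^*)=W$, the slope of $f$ is positive, and $f(z_i)<W$.

So we return $z_i$ when $f(z_i)\ge W$, and the root of $f(z)=W$ otherwise. A last evaluation of (1) at $z^*$ gives the arcs to expand. Each oracle call takes $k^{O(1)}M\log^{O(1)}M$ time, which gives the bound.

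It remains to bound the lengths of the numbers. Every affine function used is an integer combination of the input functions and the added constant. The integer coefficients grow by a polynomial factor per phase, so they have polynomial length. The ends of $J$ are input values or crossing points of such functions. Each $\lambda_e$ is a product of polynomially many numbers of polynomial length. ■

**Corollary 1** The bound of Theorem 5 also holds for the following problems.

(a) Expansion with several sources, where the paths to a node may start at any source.

(b) Expansion for $k$ arc-disjoint paths from $s$ to one sink $t$. For $k=1$ this contains the linear-cost problem of Ref. [1].

(c) Minimizing $\sum_{e\in F}p_e/\sum_{e\in F}q_e$ over $k$-arborescences $F$, for real $p_e$ and $q_e>0$, with $M=m$.

**Proof** For (a), merge the sources. For (b), add $k$ free arcs of capacity $\max_e\hat c(e)$ from $t$ to every other node except $s$.

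For (c), let $z^*$ be the optimal ratio. Then $z\le z^*$ exactly when the cheapest $k$-arborescence for the costs $p_e-zq_e$ has nonnegative cost. Apply Theorem 4 on $[\min_e p_e/q_e,\ 1+\max_e p_e/q_e]$. ■

### 3.4 Example

Let $k=1$, $V=\{s,1,2\}$, $W=20$, and $\hat c=12$ on all arcs. The costs are linear above the present capacities.

| Arc | $(s,1)$ | $(s,2)$ | $(1,2)$ | $(2,1)$ |
|---|---|---|---|---|
| Capacity | 2 | 4 | 6 | 5 |
| Cost per added unit | 3 | 5 | 1 | 1 |

Since $\mathrm{tc}(6)=11$ and $\mathrm{tc}(12)=36$, Phase I gives $J=[6,12]$. Algorithm 1 first chooses the entries $(2,1)$ and $(1,2)$. They make $\{1,2\}$ overfull, so only one is kept, say $(2,1)$.

Now $\{1,2\}$ is a clump, node 2 is deficient, and a step of length zero leads from 2 to 1. The entries $(s,1)$ and $(s,2)$ have weights $2z-1$ and $4z-14$, which cross at $6.5$. The oracle finds $\mathrm{tc}(6.5)=14\le W$, so $(s,1)$ is chosen. The result is $\{(s,1),(1,2)\}$, of cost $4z-12$. Hence $z^*=8$.

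## 4 Conclusion

For fixed $k$ and sum-type piecewise-linear costs, the best $k$-broadcast capacity within a budget can be found exactly in almost-linear expected time, independently of the magnitudes of the data. The method also covers several sources, a single sink, and minimum ratio arborescences.

The algorithm is randomized, and it does not handle the max-type supervision cost of Ref. [1]. Its only factor beyond polylogarithmic comes from the number of oracle calls in Theorem 3. Reducing that number to polylogarithmic, while keeping the other work near-linear, would give a near-linear algorithm.

## References

[1] A. M. Deaconu and J. Tayyebi, Increasing the maximum capacity path in a network and its application for improving the connection between two routers, *Tsinghua Sci. Technol.*, vol. 29, no. 3, pp. 753–765, 2024.

[2] R. E. Burkard, B. Klinz, and J. Zhang, Bottleneck capacity expansion problems with general budget constraints, *RAIRO Oper. Res.*, vol. 35, pp. 1–20, 2001.

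[3] J. Zhang and Z. Liu, An oracle strongly polynomial algorithm for bottleneck expansion problems, *Optim. Methods Softw.*, vol. 17, pp. 61–75, 2002.

[4] Z. Zhou, Minimum-cost $k$-arborescence packing in $\tilde O(km+k^4n)$ time, arXiv:2611.08256, 2026.

[5] N. Megiddo, Combinatorial optimization with rational objective functions, *Math. Oper. Res.*, vol. 4, pp. 414–424, 1979.

[6] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, *J. ACM*, vol. 30, pp. 852–865, 1983.

[7] L. Lovász, Computing ears and branchings in parallel, in *Proc. FOCS*, 1985.

[8] O. Fischer and R. Oshman, A distributed algorithm for directed minimum-weight spanning tree, in *Proc. DISC*, 2019.

[9] A. Karczmarz, W. Nadara, and M. Sokołowski, Strongly polynomial parallel work-depth tradeoffs for directed SSSP, arXiv:2510.19780, 2025.

[10] I. M. Hair, G. Z. Li, J. Li, and J. Zhang, Improved strongly polynomial work-span tradeoffs for directed single source shortest paths, arXiv:2607.19342, 2026.

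[11] A. Frank, A weighted matroid intersection algorithm, *J. Algorithms*, vol. 2, pp. 328–336, 1981.

[12] H. N. Gabow, A matroid approach to finding edge connectivity and packing arborescences, *J. Comput. Syst. Sci.*, vol. 50, pp. 259–273, 1995.

[13] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM*, vol. 46, pp. 787–832, 1999.

[14] B. Awerbuch, B. Berger, L. Cowen, and D. Peleg, Near-linear time construction of sparse neighborhood covers, *SIAM J. Comput.*, vol. 28, pp. 263–277, 1998.

[15] J. T. Fineman, Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time, in *Proc. STOC*, 2024.

[16] K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete Comput. Geom.*, vol. 4, pp. 387–421, 1989.

[17] T. M. Chan, Geometric applications of a randomized optimization technique, *Discrete Comput. Geom.*, vol. 22, pp. 547–567, 1999.

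[18] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] A. Bhalgat, R. Hariharan, T. Kavitha, and D. Panigrahi, Fast edge splitting and Edmonds' arborescence construction for unweighted graphs, in *Proc. SODA*, 2008.
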